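\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\dB}{\,d\overleftarrow{B}}
\newcommand{\vt}{\vartheta}
\newcommand{\ii}{\mathrm i}
\allowdisplaybreaks

\begin{document}

\title{\bf A Feynman--Kac formula for backward doubly stochastic Volterra integral equations and a sharp loss of regularity}
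\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Markovian backward doubly stochastic Volterra integral equations, with Brownian motion on a torus as forward process, are represented by a nonlocal stochastic PDE under Lipschitz and contraction conditions. Its solution $u$ has one square-integrable space derivative. It is shown that this cannot be improved on the Sobolev scale, even for smooth data. Consider the scalar one-dimensional equation whose only generator is a term $g(Z(s,t))$ in the backward It\^o integral. Let $g$ be any nonconstant periodic function with Lipschitz constant below one, however small, and let the terminal function be $\Lambda\phi$ with $\phi$ smooth and nonconstant. With probability tending to one as $\Lambda\to\infty$, the gradient of $u$ is unbounded and $u\notin L^1(0,T;W^{1+\varepsilon,1})$ for every $\varepsilon>0$. If $g'$ is Lipschitz, then on the same event the $L^1$ and $L^2$ moduli of continuity of the gradient are bounded above and below by functions of the form $C\exp(-c\sqrt{\log(1/\delta)})$.

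\medskip
\noindent{\bf Key words:} Backward doubly stochastic Volterra integral equation; M-solution; Feynman--Kac formula; stochastic PDE; loss of regularity

\medskip
\noindent{\bf AMS subject classifications.} 60H20; 60H15; 35B65

\section{Introduction}

Fix $T>0$ and a complete probability space $(\Omega,\cF,\PP)$ carrying independent Brownian motions $W$ and $B$ of dimensions $d$ and $l$. Let $\cF^W_t$ and $\cF^B_{t,T}$ be the completed $\sigma$-fields generated by $W$ on $[0,t]$ and by the increments of $B$ on $[t,T]$. Put $\cF_t=\cF^W_t\vee\cF^B_{t,T}$, $\Delta=\{(t,s):0<t<s<T\}$ and $\T=\R/2\pi\mathbb Z$. For $x\in\T^d$ let $X(t)=x+W(t)$. We study the $\R^k$-valued equation
\begin{equation}\label{main}
\begin{split}
Y(t)={}&\psi(t,X(t),X(T))+\int_t^Tf\big(t,s,X(t),X(s),Y(s),Z(t,s),Z(s,t)\big)\,ds\\
&+\int_t^Tg\big(t,s,X(t),X(s),Y(s),Z(t,s),Z(s,t)\big)\dB(s)-\int_t^TZ(t,s)\,dW(s),
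\end{split}
\end{equation}
where $d\overleftarrow B$ denotes backward It\^o integration. This is the Markovian case of the \emph{backward doubly stochastic Volterra integral equation} (BDSVIE, for short) of Shi, Wen and Xiong \cite{SWX}. Following them, we determine $Z$ on the other side of the diagonal by
\begin{equation}\label{M}
Y(s)=\E[Y(s)\mid\cF_0]+\int_0^sZ(s,t)\,dW(t),\qquad\text{a.e. }s\in[0,T].
\end{equation}

Two special cases have an established link with partial differential equations. When $g=0$, \eqref{main} is a \emph{backward stochastic Volterra integral equation} in the sense of Yong \cite{Yong}. T.~Wang and Yong \cite{WY} represented its solution through a nonlocal system of PDEs. H.~Wang, Yong and Zhang \cite{WYZ} obtained a path-dependent Feynman--Kac formula, with classical solutions for smooth coefficients. Time regularity of $Z$, which is needed for numerical schemes, was studied by Hamaguchi and Taguchi \cite{HT} and by Diaz-Lozano and Di Nunno \cite{DD}.

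When the data do not involve $t$, $X(t)$ or $Z(s,t)$, \eqref{main} is a \emph{backward doubly stochastic differential equation} (BDSDE, for short). Pardoux and Peng \cite{PP} introduced these equations and used them, under smoothness and structural hypotheses, to construct classical solutions of quasilinear stochastic PDEs. Bally and Matoussi \cite{BM} treated Sobolev solutions.

In view of these two cases, it was proposed in \cite[Section 1]{SWX} to connect BDSVIEs with stochastic PDEs. We know of no such connection when $Z(s,t)$ enters the backward integral. The closest regularity result for that case is the first-order Malliavin differentiability proved by Yang, Wu and Guo \cite{YWG}. One might expect a representation to exist, and to be smooth when the data are smooth and $g$ is small. We prove that it exists and that it need not be smooth.

The loss of smoothness already occurs for the equation
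\begin{equation}\label{model}
Y(t)=\Lambda\phi(X(T))+\int_t^Tg(Z(s,t))\dB(s)-\int_t^TZ(t,s)\,dW(s),
\end{equation}
where $\Lambda>0$. Let $P_h$ be the semigroup of $X$. Then $Y(t)=u(t,X(t))$, where
\begin{equation}\label{spde}
u(t)=\Lambda P_{T-t}\phi+\int_t^Tg\big(P_{s-t}\nabla u(s)\big)\dB(s).
\end{equation}
With $g(Z(t,s))$ in place of $g(Z(s,t))$, the integrand would be $P_{s-t}\,g(\nabla u(s))$, as in \cite{PP}. Thus exchanging the two arguments of $Z$ exchanges the semigroup and the nonlinearity. We measure regularity by
\begin{equation}\label{modulus}
\omega_q(\delta)=\sup_{|y|\le\delta}\big\|\nabla u(\cdot,\cdot+y)-\nabla u\big\|_{L^q((0,T)\times\T^d)} .
\end{equation}

Our results are the following. First, under the Lipschitz and contraction hypothesis (H1) below, we prove a Feynman--Kac formula for \eqref{main} and show that $\nabla u$ is square integrable (Theorem \ref{FK}). Second, for \eqref{model} in any dimension, with $\phi$ smooth and $g$ a strict contraction with Lipschitz derivative, we prove that
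\begin{equation}\label{up}
\omega_2(\delta)\le\Xi\exp\big(-c\sqrt{\log(1/\delta)}\big),\qquad0<\delta\le1,
\end{equation}
with $\E\,\Xi^2<\infty$ (Theorem \ref{upper}). Finally, in our main result (Theorem \ref{lower}), we take $k=d=1$, $\phi$ smooth and nonconstant, and $g$ any nonconstant periodic strict contraction. With probability tending to one as $\Lambda\to\infty$,
\begin{equation}\label{low}
\partial_xu\notin L^\infty((0,T)\times\T),\qquad\omega_1(\delta)\ge c_\Lambda\exp\big(-C_g\sqrt{\log(1/\delta)}\big),\quad0<\delta\le1 .
\end{equation}
So \eqref{up} is optimal up to the constants, and the gradient gains no fractional derivative. This holds for $g=\varepsilon\cos$ with arbitrarily small $\varepsilon>0$. For the BDSDE with the same data, the gradient is bounded and has a full square-integrable derivative (Remark \ref{bdsde}).

The reason for \eqref{low} is a cascade. Suppose that $\partial_xu$ oscillates with a large amplitude $A$ on a length scale $r$. This pattern lasts for many time intervals of length $r^2$. Since $g$ is periodic, the integrand in \eqref{spde} oscillates on the scale $r/A$, and no outer semigroup damps it. In each interval the noise transfers this finer oscillation to $\partial_xu$, with amplitude $A$ times a random factor. The factor is usually small, but it exceeds $2$ with a fixed positive probability. Hence a fixed fraction of the space-time volume passes from $(r,A)$ to $(r/A,2A)$. After $j$ steps the scale is about $2^{-j^2/2}$, while the volume has decreased only geometrically. This explains the square root in \eqref{up} and \eqref{low}.

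Our representation system is modelled on that of \cite{WY}. The higher integrability behind \eqref{up} comes from the interpolation argument of Meyers \cite{Me}, applied to an inequality of Krylov \cite{Kr}. Other failures of regularity for smooth coefficients are known, such as loss of moments for linear equations with gradient noise \cite{BV} and loss of H\"older continuity for degenerate Kolmogorov equations \cite{HHJ}. Their mechanisms are different from the one above.

Section 2 collects notation and preliminary results. Section 3 contains the Feynman--Kac formula. The upper bound is proved in Section 4. The lower bound and its consequences for $(Y,Z)$ are proved in Section 5.

\section{Preliminaries}

We write $|\cdot|$ for Euclidean and Hilbert--Schmidt norms. Let $\cO=(0,T)\times\T^d$, with Lebesgue measure $\mu$. The norms of $L^q(\T^d)$ and $L^q(\cO)$ are $|\cdot|_q$ and $\|\cdot\|_q$; neither includes an expectation. The semigroup is $P_hF(x)=\E F(x+W(h))$. Constants $c,C>0$ may change from line to line.

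Let $\mathcal M^2$ be the space of pairs $(Y,Z)\in L^2(\Omega\times[0,T])\times L^2(\Omega\times[0,T]^2)$ such that $Y(s)$ and $Z(t,s)$ are $\cF_s$-measurable and \eqref{M} holds. For such a pair and $t<s$, the variable $Z(s,t)$ is $\cF^W_t\vee\cF^B_{s,T}$-measurable, and
\begin{equation}\label{Mbound}
\E\int_0^s|Z(s,t)|^2dt\le\E|Y(s)|^2 .
\end{equation}
For $\beta\ge1$, the space $\mathcal M^2$ is therefore complete in the norm
\[
\|(Y,Z)\|_{(\beta)}^2=\E\int_0^Te^{2\beta t}|Y(t)|^2dt+\E\iint_\Delta e^{\beta(t+s)}|Z(t,s)|^2ds\,dt .
\]

\begin{definition}
An \emph{M-solution} of \eqref{main} is a pair in $\mathcal M^2$ which satisfies \eqref{main} for a.e.\ $t$.
\end{definition}

\begin{itemize}
\item[{\bf(H1)}] The maps $\psi(t,x,x')$, $f(t,s,x,x',y,z,\zeta)$ and $g(t,s,x,x',y,z,\zeta)$ are deterministic and Borel, and are bounded when $y=z=\zeta=0$. Uniformly in the time variables, $\psi$ and $f$ are Lipschitz in the other variables, and for some $\alpha\in(0,1)$
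\[
\begin{split}
|g(t,s,x,x',y,z,\zeta)-g(t,s,\bar x,\bar x',\bar y,\bar z,\bar\zeta)|^2
\le{}&C\big(|x-\bar x|^2+|x'-\bar x'|^2+|y-\bar y|^2\big)\\&+\alpha\big(|z-\bar z|^2+|\zeta-\bar\zeta|^2\big).
\end{split}
\]
\end{itemize}

We use three known results. Proposition \ref{pPP} is from Pardoux and Peng \cite[Section 1]{PP}, Proposition \ref{pKr} from Krylov \cite{Kr}, and Proposition \ref{pBu} from Burkholder \cite{Bu}.

\begin{proposition}\label{pPP}
Let $\xi\in L^2(\cF_T)$, and let $F,G$ be square-integrable processes on $[t,T]$ which are $\cF_s$-measurable at time $s$. There is a unique pair $(y,z)$ of such processes with
\[
y(r)=\xi+\int_r^TF\,ds+\int_r^TG\dB-\int_r^Tz\,dW,\qquad r\in[t,T].
\]
It satisfies
\[
e^{\beta t}\E|y(t)|^2+\E\int_t^Te^{\beta s}\big(\beta|y|^2+|z|^2\big)ds=e^{\beta T}\E|\xi|^2+\E\int_t^Te^{\beta s}\big(2\langle y,F\rangle+|G|^2\big)ds .
\]
\end{proposition}

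\begin{proposition}\label{pKr}
For $2\le p<\infty$ and vector-valued $F\in L^p(\cO)$,
\[
\Big\|\Big(\int_0^t|\nabla P_{t-s}F(s,x)|^2ds\Big)^{1/2}\Big\|_p\le C_p\|F\|_p .
\]
\end{proposition}

Krylov states this on $\R^d$. The periodic form follows by applying it to $F1_{[-R,R]^d}$ with $F$ smooth and periodic, dividing by the volume, and letting $R\to\infty$.

\begin{proposition}\label{pBu}
If $M$ is a continuous martingale in a Euclidean space, $M(0)=0$ and $p\ge2$, then $\E|M(T)|^p\le(p-1)^p\,\E\langle M\rangle_T^{p/2}$.
\end{proposition}

We close this section with the fixed point argument of \cite[Theorem 3.3]{SWX}, in a norm suited to (H1). For $(y,z)\in\mathcal M^2$, insert $(y(s),z(t,s),z(s,t))$ into $f$ and $g$, solve the resulting equation for each $t$ by Proposition \ref{pPP}, and complete $Z$ by \eqref{M}. Call the result $\mathcal T_x(y,z)$.

\begin{lemma}\label{contr}
Under (H1) and for large $\beta$, the maps $\mathcal T_x$ are contractions of $\mathcal M^2$, uniformly in $x$. Hence \eqref{main} has a unique M-solution $(Y^x,Z^x)$. Moreover $\|(Y^x,Z^x)-(Y^{\bar x},Z^{\bar x})\|_{(\beta)}\le C|x-\bar x|$.
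\end{lemma}

\begin{proof}
Let $(y,z)$ be the difference of two inputs, and $F,G$ the corresponding differences of generators. Apply Young's inequality in Proposition \ref{pPP}, multiply by $e^{\beta t}$ and integrate in $t$. The squared norm of the difference of the outputs is at most $\E\iint_\Delta e^{\beta(t+s)}(\beta^{-1}|F|^2+|G|^2)$. By integration in $t$ and by \eqref{Mbound},
\[
\E\iint_\Delta e^{\beta(t+s)}|y(s)|^2\le\frac1\beta\,\E\int_0^Te^{2\beta s}|y(s)|^2ds,\qquad
\E\iint_\Delta e^{\beta(t+s)}|z(s,t)|^2\le\E\int_0^Te^{2\beta s}|y(s)|^2ds .
\]
So the squared Lipschitz constant of $\mathcal T_x$ is at most $\alpha+C/\beta$. Proposition \ref{pPP} also gives $\|\mathcal T_x(y,z)-\mathcal T_{\bar x}(y,z)\|_{(\beta)}\le C|x-\bar x|$ for every input, and this implies the last assertion.
\end{proof}

\section{Feynman--Kac formula of BDSVIE}

The stochastic PDE associated with \eqref{main} is an equation in $(s,x')$ with parameters $(t,x)$:
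\begin{equation}\label{system}
\left\{\begin{aligned}
&U(t,s,x,x')=\psi(t,x,x')+\int_s^T\big[\tfrac12\operatorname{tr}\nabla_{x'}^2U+F\big](t,r,x,x')\,dr+\int_s^TG(t,r,x,x')\dB(r),\\
&u(t,x)=U(t,t,x,x),\qquad V=\nabla_{x'}U .
\end{aligned}\right.
\end{equation}
Here
\begin{equation}\label{FG}
(F,G)(t,s,x,x')=(f,g)\big(t,s,x,x',u(s,x'),V(t,s,x,x'),\nabla P_{s-t}u(s,x)\big).
\end{equation}
Let $\mathcal U$ be the Hilbert space of pairs of random fields $(u,V)$ such that $u(s,x)$ and $V(t,s,x,x')$ are $\cF^B_{s,T}$-measurable and
\[
\E\|u\|_2^2+\int_{\T^d}\E\iint_\Delta|V(t,s,x,x+W(s-t))|^2ds\,dt\,dx<\infty .
\]

\begin{definition}
A pair $(u,V)\in\mathcal U$ is a \emph{mild solution} of \eqref{system} if, almost everywhere,
\begin{equation}\label{mild}
\begin{aligned}
u(t,x)={}&P_{T-t}\psi(t,x,x)+\int_t^TP_{r-t}F(t,r,x,x)\,dr+\int_t^TP_{r-t}G(t,r,x,x)\dB(r),\\
V(t,s,x,x')={}&\nabla P_{T-s}\psi(t,x,x')+\int_s^T\nabla P_{r-s}F(t,r,x,x')\,dr\\&+\int_s^T\nabla P_{r-s}G(t,r,x,x')\dB(r),
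\end{aligned}
\end{equation}
where $P$ and $\nabla$ act on the last variable.
\end{definition}

\begin{theorem}\label{FK}
Under (H1), the system \eqref{system} has a unique mild solution, and $\E\|\nabla u\|_2^2<\infty$. For a.e.\ $x$, the M-solution of \eqref{main} is given, for $(t,s)\in\Delta$, by
\begin{equation}\label{rep}
Y^x(t)=u(t,X(t)),\quad Z^x(t,s)=V(t,s,X(t),X(s)),\quad Z^x(s,t)=\nabla P_{s-t}u(s,X(t)).
\end{equation}
\end{theorem}

\begin{proof}
We use two identities. First, let $t<r$ and let $\varphi$ be an $\cF_t^W\vee\cF^B_{0,T}$-measurable random function with $\E|\varphi(X(r))|^2<\infty$. It\^o's formula and approximation give
\begin{equation}\label{clark}
\varphi(X(r))=P_{r-t}\varphi(X(t))+\int_t^r\nabla P_{r-s}\varphi(X(s))\,dW(s).
\end{equation}
Second, let $J(s,r)$, $t<s<r<T$, be square integrable and $\cF^W_s\vee\cF^B_{r,T}$-measurable. Then, componentwise,
\begin{equation}\label{fub}
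\int_t^T\Big(\int_t^rJ\,dW(s)\Big)\dB(r)=\int_t^T\Big(\int_s^TJ\dB(r)\Big)dW(s).
\end{equation}
Indeed, both sides are isometric in $J$. They agree on the total family $\xi1_{(s_1,s_2)}(s)1_{(r_1,r_2)}(r)$, where $s_2\le r_1$ and $\xi$ is bounded and $\cF^W_{s_1}\vee\cF^B_{r_2,T}$-measurable.

For any $(u,V)\in\mathcal U$, the formulas \eqref{rep} define an element of $L^2(\T^d;\mathcal M^2)$, because \eqref{M} follows from \eqref{clark} started at time $0$. By translation invariance of $dx$, this identifies $\mathcal U$ with a closed subspace, and the norms are equivalent.

Apply $\mathcal T_x$ to such an element. The generators are the functions \eqref{FG} evaluated at $(t,r,X(t),X(r))$. Expand them and the free term by \eqref{clark}, which also shows that the integrands in \eqref{mild} are square integrable. Then interchange the integrals, using \eqref{fub} and the usual stochastic Fubini theorem. We find that the output is again of the form \eqref{rep}, with $(u,V)$ replaced by the right-hand sides of \eqref{mild}. Thus the contraction $(\mathcal T_x)_x$ preserves $\mathcal U$, and its fixed points in $\mathcal U$ are exactly the mild solutions. This proves existence, uniqueness and \eqref{rep}.

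Finally, Lemma \ref{contr} gives
\[
\E\|u(\cdot,\cdot+y)-u\|_2^2=\int_{\T^d}\E\int_0^T|Y^{x+y}(t)-Y^x(t)|^2dt\,dx\le C|y|^2,
\]
so $\nabla u$ is square integrable.
\end{proof}

\section{Regularity of the solution}

From now on we consider \eqref{model} under the following assumption.
\begin{itemize}
\item[{\bf(H2)}] $\phi\in C^\infty(\T^d;\R^k)$, and $g:\R^{k\times d}\to\R^{k\times l}$ satisfies $|g(\zeta)-g(\bar\zeta)|^2\le\alpha|\zeta-\bar\zeta|^2$ with $0<\alpha<1$.
\end{itemize}
Here $G$ does not depend on $x'$, so the first line of \eqref{mild} is \eqref{spde}.

Until Subsection \ref{conseq} we reverse time. That is, we replace $u(t)$ by $u(T-t)$ and $B(t)$ by $B(T)-B(T-t)$, and denote by $(\mathcal G_t)$ the filtration of the new $B$. The moduli \eqref{modulus} do not change. With $v=\nabla u$, the equation becomes
\begin{equation}\label{fw}
u(t)=\Lambda P_t\phi+\tilde u(t),\qquad\tilde u(t,x)=\int_0^tg(w(t,s,x))\,dB(s),\qquad w(t,s)=P_{t-s}v(s).
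\end{equation}
We use a jointly measurable version for which \eqref{fw} holds a.s.\ at each $(t,x)$. For $F\in L^2(\T^d)$, Parseval's identity gives
\begin{equation}\label{Q}
\mathcal Q_\tau(F):=|F|_2^2-|P_\tau F|_2^2=\int_0^\tau|\nabla P_hF|_2^2\,dh=\frac12\int|F(\cdot+y)-F|_2^2\,\mathcal N_{2\tau}(dy),
\end{equation}
where $\mathcal N_{2\tau}$ is the law of $W(2\tau)$. In particular $\int_0^T\int_0^t|\nabla w(t,s)|_2^2\,ds\,dt\le\|v\|_2^2$. So we may differentiate \eqref{fw}:
\begin{equation}\label{v}
v(t)=\Lambda P_t\nabla\phi+\int_0^t\nabla[g(w(t,s))]\,dB(s),\qquad|\nabla[g(w)]|^2\le\alpha|\nabla w|^2 .
\end{equation}
It\^o's isometry then yields
\begin{equation}\label{energy}
\E\|v\|_2^2\le(1-\alpha)^{-1}\Lambda^2T|\nabla\phi|_2^2 .
\end{equation}

\begin{theorem}\label{upper}
Let (H2) hold, and let $g$ have a Lipschitz derivative. Then \eqref{up} holds with a square-integrable random variable $\Xi$ and a constant $c>0$ which depends only on $\alpha$ and the dimensions.
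\end{theorem}

\begin{lemma}\label{meyers}
Under (H2) there is $p\in(2,4]$, depending only on $\alpha$ and the dimensions, such that $\E\|v\|_p^p<\infty$.
\end{lemma}

\begin{proof}
By \eqref{Q}, Proposition \ref{pKr} holds with constant $1$ for $p=2$. By Riesz--Thorin interpolation between $2$ and $4$, we may take $C_p\to1$ as $p\downarrow2$. Choose $p$ with $\theta=(p-1)\sqrt\alpha\,C_p<1$. Let $v_j$ be the gradients of the Picard iterates of \eqref{fw}, starting from $0$. Differentiating as in \eqref{v} and using Propositions \ref{pBu} and \ref{pKr}, we get
\[
(\E\|v_{j+1}\|_p^p)^{1/p}\le C+\theta\,(\E\|v_j\|_p^p)^{1/p}.
\]
So the $v_j$ are bounded in $L^p(\Omega\times\cO)$. Since the iterates converge to $u$ in $L^2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Put $e(\tau)=\E\int_0^T\mathcal Q_\tau(v(t))\,dt$. This function is bounded and nondecreasing. By \eqref{v} and It\^o's isometry,
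\[
e(\tau)\le C\tau+\E\int_0^T\!\!\int_0^t\mathcal Q_\tau\big(\nabla[g(w(t,s))]\big)\,ds\,dt .
\]
Let $M\ge1$ and $h=t-s$. For $h\le M\tau$, bound the integrand by $\alpha|\nabla P_hv(s)|_2^2$. By \eqref{Q}, this region contributes at most $\alpha e(M\tau)$.

For $h>M\tau$, write $\delta_yF=F(\cdot+y)-F$. Pointwise,
\[
|\delta_y\nabla[g(w)]|^2\le2|\delta_y\nabla w|^2+C\min(1,|\delta_yw|^2)|\nabla w|^2\le2|\delta_y\nabla w|^2+C|\delta_yw|^{p-2}|\nabla w|^2 .
\]
H\"older's inequality and the smoothing bounds for $P_h$ give
\[
|\delta_y\nabla[g(w)]|_2^2\le C|y|^2h^{-2}|v(s)|_2^2+C|y|^{p-2}h^{-p/2}|v(s)|_p^p .
\]
Integrate against $\mathcal N_{2\tau}(dy)$ and over $h>M\tau$, and use Lemma \ref{meyers}. We obtain
\[
e(\tau)\le\alpha\,e(M\tau)+C\tau+CM^{1-p/2}.
\]
Take $M=2^j$ and apply this at $\tau=M^{-j},\dots,M^{-1}$. Then $e(2^{-j^2})\le C\alpha^j+C2^{-j(p/2-1)}$. By monotonicity,
\begin{equation}\label{e}
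e(\tau)\le C\exp\big(-c\sqrt{\log(1/\tau)}\big),\qquad0<\tau\le1 .
\end{equation}
For $|y|\le\delta$ we have $|e^{\ii\xi\cdot y}-1|^2\le C(1-e^{-\delta^2|\xi|^2})$, and therefore
\begin{equation}\label{eomega}
\E\,\omega_2(\delta)^2\le Ce(\delta^2).
\end{equation}
So $\sum_je^{c'j}\omega_2(2^{-j^2})^2$ is integrable for small $c'>0$. As $\omega_2$ is nondecreasing, \eqref{up} follows.
\end{proof}

\section{Loss of regularity}

In this section we add the following assumption. The dimension $l\ge1$ is arbitrary.
\begin{itemize}
\item[{\bf(H3)}] $k=d=1$, the function $\phi$ is nonconstant, and $g$ is periodic and nonconstant.
\end{itemize}

\begin{theorem}\label{lower}
Let (H2) and (H3) hold. There are a constant $C_g$ depending only on $g$, constants $c_\Lambda>0$, and events $\Omega^\Lambda$ with $\PP(\Omega^\Lambda)\to1$ as $\Lambda\to\infty$, such that on $\Omega^\Lambda$
\[
\|\partial_xu\|_\infty=\infty,\qquad\omega_1(\delta)\ge c_\Lambda\exp\big(-C_g\sqrt{\log(1/\delta)}\big)\quad\text{for all }0<\delta\le1 .
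\]
In particular, on $\Omega^\Lambda$ we have $u\notin L^1(0,T;W^{1+\varepsilon,1}(\T))$ for every $\varepsilon>0$.
\end{theorem}

In the proof, $c$ and $C$ may depend on $g,\phi,T$ but not on $\Lambda$.

\subsection{Amplitudes and oscillation}

Let $\gamma$ be the standard normal density and $K=\sup|g|$. Note that $\int|\gamma'|<1$ and $\int|\gamma''|<1$. For $n\in\mathbb Z$, we measure the amplitude of $v$ on the scale $2^{-n}$ by
\[
a_n(t,x)=2^{-n}\partial_x^2P_{4^{-n}}u(t,x)=-\int v(t,x+2^{-n}y)\gamma'(y)\,dy ,
\]
and we put
\[
S(n,A)=\mu\{A\le|a_n|<2A\}.
\]
Since $\int\gamma'=0$ and $\omega_1(\lambda\delta)\le(1+\lambda)\omega_1(\delta)$,
\begin{equation}\label{av}
\|a_n\|_q\le\|v\|_q\quad(1\le q\le\infty),\qquad\|a_n\|_1\le2\,\omega_1(2^{-n}).
\end{equation}
By \eqref{fw} and the stochastic Fubini theorem,
\begin{equation}\label{aH}
\begin{gathered}
a_n(t,x)=\Lambda2^{-n}P_{t+4^{-n}}\phi''(x)+2^n\int_0^tH_n(t,s,x)\,dB(s),\\
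H_n(t,s,x)=\int g\big(w(t,s,x+2^{-n}y)\big)\gamma''(y)\,dy,\qquad|H_n|\le K .
\end{gathered}
\end{equation}

Fix $D=4^6$ and set $\cK_rF(x)=\frac12\int|F(x+ry)|e^{-|y|}dy$. Comparing kernels, we find an absolute constant $C$ such that
\begin{equation}\label{ker}
|\partial_x^jP_{\vt r^2}F(x+y)|\le Cr^{-j}\cK_rF(x),\qquad j=1,2,\quad\tfrac12\le\vt\le D,\quad|y|\le r .
\end{equation}
Jensen's inequality gives
\begin{equation}\label{jensen}
\int_\T(\cK_rF-\lambda)_+\,dx\le\int_\T(|F|-\lambda)_+\,dx,\qquad\lambda\ge0 .
\end{equation}

Where $w$ is nearly affine in $x$, the integrand $H_n$ is close to a value of the function
\[
\Gamma(\nu,\theta)=\int g(\theta+\nu y)\gamma''(y)\,dy .
\]
Let $2\pi/\varpi$ be a period of $g$, and let $\hat g_j$ be its Fourier coefficients. Then
\[
\Gamma(\nu,\theta)=-\sum_j\hat g_j\,(j\varpi\nu)^2e^{-(j\varpi\nu)^2/2}e^{\ii j\varpi\theta}.
\]
Write $|\Gamma(\nu,\theta)|^2=\sum_j\chi_j(\nu)e^{\ii j\varpi\theta}$. For $\nu\neq0$ the function $\Gamma$ is smooth, and $\chi_0(\nu)>0$ because $g$ is nonconstant. So on compact subsets of $\R\setminus\{0\}$ we have $\inf\chi_0>0$ and $\sum_j\sup|\chi_j|<\infty$.

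We shall have no control over the phase $\theta$. The next lemma shows that none is needed when the slope $\nu$ varies.

\begin{lemma}\label{osc}
Given $C_1$, there are $\kappa,C_2>0$, depending only on $g$ and $C_1$, with the following property. Let $\nu\in C^1[1,D]$ satisfy $|\nu'|\le C_1$, $|\nu(1)|\ge1$ and $|\nu(D)|\le\frac12$, and let $\theta$ be any Borel function. Then
\[
\int_1^D\big|\Gamma\big(\nu(\vt),\theta(\vt)+\nu(\vt)z\big)\big|^2d\vt\ge2\kappa
\]
for all $z\in\R$ outside a set of measure at most $C_2$.
\end{lemma}

\begin{proof}
As $\Gamma$ is even in $\nu$, we may assume $\nu(1)\ge1$. For $\eta\in[\frac12,1]$, let $\vt_\eta$ be the first point at which $\nu=\eta$. By the area formula, the integral is at least $I(z)/C_1$, where
\[
I(z)=\int_{1/2}^1\big|\Gamma(\eta,\theta(\vt_\eta)+\eta z)\big|^2d\eta=\sum_j\int_{1/2}^1\chi_j(\eta)e^{\ii j\varpi\theta(\vt_\eta)}e^{\ii j\varpi\eta z}\,d\eta .
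\]
The term $j=0$ is a positive constant $I_0$. By Plancherel's theorem, a term with $j\ne0$ has $L^2(dz)$ norm at most $(2\pi/\varpi)^{1/2}\sup_{[1/2,1]}|\chi_j|$. Hence $\|I-I_0\|_{L^2(\R)}$ is bounded in terms of $g$. Chebyshev's inequality gives the claim with $\kappa=I_0/(4C_1)$.
\end{proof}

\subsection{The first step of the cascade}

Define the integer $n_0$ by $2^{n_0}\le\Lambda<2^{n_0+1}$.

\begin{lemma}\label{seed}
With probability tending to one as $\Lambda\to\infty$, we have $\|v\|_2\le n_02^{n_0}$, and there is a power of two $A_0$ with
\[
A_0^{3/2}S(n_0,A_0)\ge n_0^{-8}\,2^{3n_0/2}.
\]
\end{lemma}

\begin{proof}
The first assertion follows from \eqref{energy}. Put $r=2^{-n_0}$, $\ell=1/n_0$, $t_-=(t-\ell)_+$ and $H=H_{n_0}$. We first bound
\[
I=\int_\cO\int_{t_-}^t|H(t,s,x)|^2ds\,d\mu
\]
from below. Let $\nu=\nu(t,x)=\Lambda rP_t\phi''(x)$. We have $w(t,s)=\Lambda P_t\phi'+\partial_xP_{t-s}\tilde u(s)$ and $\E|\tilde u(s,x)|^2\le K^2T$. Hence
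\[
\E\big|w(t,s,x+ry)-w(t,s,x)-\nu y\big|\le Cry^2+Cr|y|/(t-s).
\]
For $0\le z\le n_0$, it follows that
\begin{equation}\label{seederr}
\E\big|H(t,s,x+rz)-\Gamma(\nu,w(t,s,x)+\nu z)\big|\le C\min\big(1,n_0^2r/(t-s)\big).
\end{equation}
The integral in $s$ of the right-hand side is $O(n_0\sqrt r)=o(\ell)$.

Since $\phi$ is nonconstant, there is a fixed subset of $\{t\ge T/2\}$ of positive measure on which $c\le|\nu|\le C$. On that set, for large $n_0$ and every $\theta$, the average of $|\Gamma(\nu,\theta+\nu z)|^2$ over $z\in[0,n_0]$ is at least $\chi_0(\nu)/2\ge c$. Replace $x$ by $x+rz$ in $I$, average over $z$ and use \eqref{seederr}. This shows that $\PP(I\ge c\ell)\to1$ for some $c>0$.

Next let $M_s(t,x)=\int_0^sH(t,\cdot,x)\,dB$ for $s\le t$. Write $M$ and $M_-$ for its values at $s=t$ and $s=t_-$. It\^o's formula and the stochastic Fubini theorem give
\[
\|M\|_2^2=\|M_-\|_2^2+I+J,\qquad J=2\int_0^T\Big(\int_s^{(s+\ell)\wedge T}\!\!\int_\T M_sH\,dx\,dt\Big)dB(s).
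\]
By the Cauchy--Schwarz inequality, $\langle J\rangle\le C\ell^2(\|M_-\|_2^2+\xi)$, where
\[
\xi=\ell^{-1}\int_\cO\int_{t_-}^t|M_s-M_-|^2ds\,d\mu,\qquad\E\xi\le C\ell .
\]
Use $\E\exp(-\lambda J-\frac12\lambda^2\langle J\rangle)\le1$ with $\lambda=\ell^{-3/2}$. With probability at least $1-\exp(-\ell^{-1/4})$,
\[
J\ge-C\ell^{1/2}\big(\|M_-\|_2^2+\xi\big)-\ell^{5/4}.
\]
Hence $\|M\|_2^2\ge c\ell$ with probability tending to one.

Also $\E\|M\|_4^4\le C$, and $F:=ra_{n_0}=M+O(r)$ by \eqref{aH}. So, with probability tending to one, $\|F\|_2^2\ge c/n_0$ and $\|F\|_4^4\le n_0$. The sets $\{|F|<n_0^{-1}\}$ and $\{|F|>n_0^2\}$ then contribute $O(n_0^{-2})$ to $\|F\|_2^2$. Therefore $\mu\{n_0^{-1}\le|F|\le n_0^2\}\ge cn_0^{-5}$. This range meets $O(\log n_0)$ dyadic intervals. Thus $S(n_0,A_0)\ge n_0^{-6}$ for some power of two $A_0\ge2^{n_0}/(2n_0)$, and the lemma follows.
\end{proof}

\subsection{The general step}

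The next proposition is the core of the proof. Its hypothesis \eqref{tail} says that, on nearby and coarser scales, amplitudes much larger than $A$ occupy little volume compared with $S(n,A)$. The conclusion is pathwise, so $n$ and $A$ can later be chosen at random.

\begin{proposition}\label{cascade}
There are $c_1\in(0,1)$ depending only on $g$, an integer $n_*$ independent of $\Lambda$, and events $\Omega_n$, $n\ge n_*$, with $\PP(\Omega_n)\ge1-2^{-n}$, such that the following holds on $\Omega_n$. Let $b$ be an integer, $A=2^b$ and $S=S(n,A)$. Suppose that
\begin{gather}
\sqrt n\le b\le9n,\qquad S\ge2^{-14n},\qquad\Lambda2^{-n}\le A^{2/3},\label{range}\\
\mu\{|a_m|\ge\lambda A\}\le9\cdot2^{(n-m)_+/8}\lambda^{-3/2}S\quad\text{for all integers }m\le n+1\text{ and all }\lambda\ge2 .\label{tail}
\end{gather}
Then $\mu\{|a_{n+b}|\ge2A\}\ge c_1S$.
\end{proposition}

\begin{proof}
Put $r=2^{-n}$, $r'=r/A$, $N=n^2$ and $\ell=Dr^2$. We take $n$ large throughout. In particular $N\ell\le T/2$, and since $A\ge2^{\sqrt n}$, every fixed power of $N$ is negligible against every fixed positive power of $A$. Integrating \eqref{tail} and using \eqref{jensen}, we get for every $\rho>0$
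\begin{equation}\label{tail2}
\int_\cO(\cK_\rho a_m-\lambda A)_+\,d\mu\le18\cdot2^{(n-m)_+/8}\lambda^{-1/2}AS,\qquad m\le n+1,\quad\lambda\ge2 .
\end{equation}
The event $\Omega_n$ is defined by requiring \eqref{O1} and \eqref{O2} below for all integers $b\in[\sqrt n,9n]$.

\medskip
\emph{Step 1. The profile at a fixed time.} By \eqref{tail} with $m=n-6$ and $\lambda=32$, the set $\{|a_{n-6}|\ge32A\}$ has measure at most $S/8$. By \eqref{tail2} with $\lambda=50$, so does the set $\{\cK_ra_{n+1}\ge100A\}$. Remove both from $\{A\le|a_n|<2A\}$ and call the remainder $\cO_1$. Then $\mu(\cO_1)\ge3S/4$.

For $(t,x)\in\cO_1$ and $1\le\vt\le D$, put $\nu(\vt)=r'\partial_x^2P_{\vt r^2}u(t,x)$. Then $\nu(1)=a_n/A$ and $\nu(D)=a_{n-6}/(64A)$. Moreover $\partial_x^2P_{\vt r^2}u=2r^{-1}P_{(\vt-1/4)r^2}a_{n+1}$. So \eqref{ker} gives
\[
|\partial_x^{2+j}P_{\vt r^2}u(t,x+y)|\le CAr^{-1-j},\qquad j=1,2,\quad|y|\le r .
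\]
Using the heat equation and Taylor's formula, we obtain, with an absolute constant $C_1$,
\begin{gather}
|\nu(1)|\ge1,\qquad|\nu(D)|\le\tfrac12,\qquad|\nu'|\le C_1,\label{nu}\\
\big|\partial_xP_{\vt r^2}u(t,x+r'y)-\partial_xP_{\vt r^2}u(t,x)-\nu(\vt)y\big|\le Cy^2/A,\qquad|y|\le A .\label{taylor}
\end{gather}
Let $\kappa$ and $C_2$ be the constants of Lemma \ref{osc} for this $C_1$. We may assume $\kappa\le K^2D$. For a standard Brownian motion $\mathsf b$, set
\[
p_0=\PP\Big(\min_{[\kappa,K^2D]}\mathsf b\ge2\Big)>0,\qquad R=4C_2/p_0 .
\]
These constants depend only on $g$.

\medskip
\emph{Step 2. The profile persists in time.} Define
\[
\Pi(t,x)=\frac1{Ar^3}\int_{\{s\in(0,T):\,|s-t|\le N\ell\}}\cK_r[u(s)-u(t)](x)\,ds .
\]
We claim that
\begin{equation}\label{persist}
\mu\{\Pi\ge A^{-1/4}\}\le S/4 .
\end{equation}
Let $0<t-t'\le N\ell$. The difference $\tilde u(t,x)-\tilde u(t',x)$ is a stochastic integral whose bracket $\cV$ satisfies
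\[
\cV\le K^2N\ell+\int_0^{t'}\min\big(4K^2,|w(t,s,x)-w(t',s,x)|^2\big)\,ds .
\]
Write $\tau=t'-s=\sigma r^2$. The range $\tau\le N\ell$ contributes at most $CNr^2$. For $\tau>N\ell$, choose the integer $m$ with $2\le4^m\tau<8$, and let $\rho=2^{-m}$. Then $m\le n$ and $2^{n-m}\le\sigma^{1/2}$. By the heat equation and \eqref{ker},
\[
|w(t,s,x)-w(t',s,x)|\le\frac1{2\rho}\int_\tau^{\tau+t-t'}|\partial_xP_{h-\rho^2}a_m(s,x)|\,dh\le\frac{CN}\sigma\,\cK_\rho a_m(s,x).
\]
Put $\cR_\sigma=(\cK_\rho a_m-\sigma^{1/4}A)_+$, extended by zero to negative times. By \eqref{tail2}, $\|\cR_\sigma\|_1\le18\sigma^{-1/16}AS$. For $y_1,y_2\ge0$ we have $\min(1,(y_1+y_2)^2)\le2\min(1,y_1^2)+2y_2$. Therefore
\begin{equation}\label{bracket}
\cV\le Cr^2\Big(N+\int_1^\infty\min(1,N^2A^2\sigma^{-3/2})\,d\sigma+\cR(t',x)\Big)\le Cr^2\big((NA)^{4/3}+\cR(t',x)\big),
\end{equation}
where
\[
\cR(t',x)=N\int_{ND}^\infty\cR_\sigma(t'-\sigma r^2,x)\,\frac{d\sigma}\sigma,\qquad\|\cR\|_1\le CNAS .
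\]

Let $\eta=1/(rA^{2/3})$ and
\[
\cE(t,t',x)=\big(\eta|\tilde u(t,x)-\tilde u(t',x)|-\tfrac12\eta^2\cV-N\big)_+ .
\]
For deterministic $n$ and $b$, the exponential supermartingale and $y_+\le e^y$ give $\E\cE\le2e^{-N}$. Our first requirement on $\Omega_n$ is
\begin{equation}\label{O1}
\iiint_{0<t-t'\le N\ell}\cE\,dt\,dt'\,dx\le2^{-30n}.
\end{equation}
By \eqref{range}, $\Lambda|P_t\phi-P_{t'}\phi|\le C\Lambda Nr^2\le CNrA^{2/3}$. Together with \eqref{bracket}, this gives
\[
r^{-1}|u(t,x)-u(t',x)|\le CN^{4/3}A^{2/3}+CA^{-2/3}\cR(t',x)+A^{2/3}\cE(t,t',x).
\]
Insert this into the definition of $\Pi$. We get $\Pi\le CN^{7/3}A^{-1/3}+\Pi_1$, where
\[
\|\Pi_1\|_1\le CN^2A^{-2/3}S+2\cdot4^n2^{-30n}\le CN^2A^{-2/3}S .
\]
The last inequality holds because $A^{-2/3}S\ge2^{-20n}$ by \eqref{range}. Markov's inequality now proves \eqref{persist}. Hence the set $\cO_2=\cO_1\cap\{\Pi<A^{-1/4}\}$ has measure at least $S/2$.

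\medskip
\emph{Step 3. The noise acts on the scale $r'$.} For $0\le j\le N$, let $t_j=t+j\ell$ if $t\le T/2$, and $t_j=t+(j-N)\ell$ otherwise. These times lie in $[0,T]$, within $N\ell$ of $t$. For $1\le j\le N$ put
\[
q_j(t,x)=r^{-2}\int_{t_{j-1}}^{t_j}|H_{n+b}(t_j,s,x)|^2ds\le K^2D .
\]
Fix $(t,x)\in\cO_2$ and $j$. For $1\le\vt\le D$ let
\[
s=t_j-\vt r^2,\qquad\theta(\vt)=w(t_j,s,x),\qquad\epsilon(\vt)=(Ar)^{-1}\cK_r[u(s)-u(t)](x).
\]
Then $\int_1^D\epsilon\,d\vt\le\Pi(t,x)\le A^{-1/4}$. In the decomposition
\[
w(t_j,s)=\partial_xP_{\vt r^2}u(t)+\partial_xP_{\vt r^2}[u(s)-u(t)],
\]
apply \eqref{taylor} to the first term and \eqref{ker} to the derivative of the second. This gives
\[
|w(t_j,s,x+r'y)-\theta(\vt)-\nu(\vt)y|\le Cy^2/A+C|y|\,\epsilon(\vt),\qquad|y|\le A .
\]
Since $g$ is bounded and Lipschitz and $R$ is fixed, it follows that for $0\le z\le R$
\[
\big|H_{n+b}(t_j,s,x+r'z)-\Gamma\big(\nu(\vt),\theta(\vt)+\nu(\vt)z\big)\big|\le C\big(A^{-1}+\epsilon(\vt)\big).
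\]
Consequently $q_j(t,x+r'z)\ge\int_1^D|\Gamma(\nu,\theta+\nu z)|^2d\vt-CA^{-1/4}$. By \eqref{nu} and Lemma \ref{osc},
\begin{equation}\label{fewz}
\frac1R\int_0^R1_{\{q_j(t,x+r'z)<\kappa\}}\,dz\le\frac{C_2}R=\frac{p_0}4,\qquad(t,x)\in\cO_2,\quad1\le j\le N .
\end{equation}

\emph{Step 4. The amplitude doubles in a fixed fraction of the intervals.} For deterministic $n$, $b$ and $(t,x)\in\cO$, consider the $\mathcal G_{t_j}$-measurable event
\[
E_j(t,x)=\{|a_{n+b}(t_j,x)|\ge2A\}\cup\{q_j(t,x)<\kappa\}.
\]
By \eqref{aH},
\[
A^{-1}a_{n+b}(t_j,x)=\xi+r^{-1}\int_{t_{j-1}}^{t_j}H_{n+b}(t_j,s,x)\,dB(s),
\]
where $\xi$ is $\mathcal G_{t_{j-1}}$-measurable. Multiply by the sign of $\xi$, taken as $1$ if $\xi=0$. By the Dambis--Dubins--Schwarz theorem, the right-hand side becomes $|\xi|+\mathsf b(q_j)$. Here $\mathsf b$ is a Brownian motion independent of $\mathcal G_{t_{j-1}}$, on an enlarged space if necessary. If $\mathsf b\ge2$ on $[\kappa,K^2D]$, then $E_j$ occurs. Hence $\PP(E_j\mid\mathcal G_{t_{j-1}})\ge p_0$.

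Let $\mathcal D$ be the random set of $(t,x)\in\cO$ for which fewer than $p_0N/2$ of the events $E_j(t,x)$ occur. The Azuma--Hoeffding inequality gives $\E\mu(\mathcal D)\le2\pi T\exp(-p_0^2N/8)$. Our second requirement on $\Omega_n$ is
\begin{equation}\label{O2}
\mu(\mathcal D)\le2^{-30n}.
\end{equation}
By Markov's inequality and summation over $b$,
\[
\PP(\Omega_n^c)\le Cn2^{30n}\exp(-p_0^2n^2/8)\le2^{-n}.
\]

For every $z$ we have
\[
\frac{p_0}2\big(\mu(\cO_2)-\mu(\mathcal D)\big)\le\frac1N\sum_{j=1}^N\int_{\cO_2}1_{E_j(t,x+r'z)}\,d\mu .
\]
The map $(t,x)\mapsto(t_j,x+r'z)$ is a translation on each half of $\cO$. Averaging over $z\in[0,R]$ and using \eqref{fewz}, we therefore get
\[
\frac{p_0}2\big(\mu(\cO_2)-\mu(\mathcal D)\big)\le2\mu\{|a_{n+b}|\ge2A\}+\frac{p_0}4\mu(\cO_2).
\]
Since $\mu(\cO_2)\ge S/2$ and $\mu(\mathcal D)\le2^{-16n}S$, the conclusion holds with $c_1=p_0/20$.
\end{proof}

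\subsection{Proof of the main theorem}

Proposition \ref{cascade} cannot simply be iterated, because its conclusion does not give \eqref{tail} on the new scale. We apply it instead to a scale and an amplitude which nearly maximize a weighted volume. For such a pair, \eqref{tail} is automatic.

\begin{proof}[Proof of Theorem \ref{lower}]
Fix $L$ with $2\cdot2^{-L/3}<c_1$, and let $\Lambda$ be large. Let $\Omega^\Lambda$ be the intersection of the event of Lemma \ref{seed} with all $\Omega_n$, $n\ge n_0/2$. Then $\PP(\Omega^\Lambda)\to1$. We argue at a fixed point of $\Omega^\Lambda$.

Call $(n,A)$ \emph{admissible} if $n\in\mathbb Z$ and $A$ is a power of two with $A\ge2^{\sqrt{n_+}}$. Set
\[
\Phi(n,A)=2^{L\sqrt{n_+}}A^{3/2}S(n,A).
\]
Fix an integer $n_1\ge n_0$. By \eqref{av} and Lemma \ref{seed}, every pair satisfies
\begin{equation}\label{cheb}
A^{3/2}S(n,A)\le C(n_02^{n_0})^{3/2},\qquad A^2S(n,A)\le(n_02^{n_0})^2 .
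\end{equation}
So the supremum of $\Phi$ over admissible pairs with $n\le n_1$ is finite. Choose such a pair $(n,A)$ at which $\Phi$ is at least half of this supremum. Write $A=2^b$ and $S=S(n,A)$. The pair $(n_0,A_0)$ of Lemma \ref{seed} is admissible, since $S(n_0,A_0)\le2\pi T$. Hence
\begin{equation}\label{big}
\Phi(n,A)\ge\tfrac12\,2^{L\sqrt{n_0}}\,n_0^{-8}\,2^{3n_0/2}\ge1 .
\end{equation}

We check \eqref{range}. By \eqref{big} and the first bound in \eqref{cheb}, $2^{L(\sqrt{n_0}-\sqrt{n_+})}\le Cn_0^{10}$, so $n\ge n_0/2$. The second bound gives $A\le2^{2L\sqrt n}n_0^42^{4n_0}\le2^{9n}$. It follows that $S\ge2^{-L\sqrt n}A^{-3/2}\ge2^{-14n}$. If $n\ge n_0$, then $\Lambda2^{-n}\le2\le A^{2/3}$. If $n<n_0$, then \eqref{big} and $S\le2\pi T$ give $A\ge cn_0^{-6}2^{n_0}$, so again $\Lambda2^{-n}\le2^{1+n_0/2}\le A^{2/3}$.

Let $(m,A')$ be admissible with $m\le n_1$. Then $\Phi(m,2^jA')\le2\Phi(n,A)$ for all $j\ge0$. Summing over $j$,
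\begin{equation}\label{sum}
\mu\{|a_m|\ge A'\}\le\frac2{1-2^{-3/2}}\;2^{L(\sqrt n-\sqrt{m_+})}\,(A/A')^{3/2}S .
\end{equation}

Suppose that $n<n_1$. Given $m\le n+1$ and $\lambda\ge2$, let $A'$ be the largest power of two not exceeding $\lambda A$. Then $A'\ge2A$, so $(m,A')$ is admissible. Also $A'>\lambda A/2$, and
\[
L(\sqrt n-\sqrt{m_+})\le L(n-m)_+/\sqrt n\le(n-m)_+/8 .
\]
Thus \eqref{sum} implies \eqref{tail}, and Proposition \ref{cascade} yields
\begin{equation}\label{gain}
\mu\{|a_{n+b}|\ge2A\}\ge c_1S .
\end{equation}
The pair $(n+b,2A)$ is admissible, because $(b+1)^2\ge n+b$. Moreover $\sqrt{n+b}-\sqrt n\ge\frac13$, because $b\ge\sqrt n$. If $n+b\le n_1$, then \eqref{sum} would bound the left-hand side of \eqref{gain} by $2\cdot2^{-L/3}S<c_1S$. Therefore $n+b>n_1$.

Put $(n',A')=(n+b,2A)$ if $n<n_1$, and $(n',A')=(n,A)$ if $n=n_1$. In both cases, by \eqref{big} and \eqref{gain},
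\[
n'\ge n_1,\qquad A'\ge2^{\sqrt{n_1}},\qquad(A')^{3/2}\mu\{|a_{n'}|\ge A'\}\ge c_12^{-L\sqrt{n_1}} .
\]
By \eqref{av}, $\|v\|_\infty\ge2^{\sqrt{n_1}}$. Since $n_1$ is arbitrary, $\|v\|_\infty=\infty$. By \eqref{av} and the Cauchy--Schwarz inequality,
\[
c_12^{-L\sqrt{n_1}}\le\|a_{n'}\|_{3/2}^{3/2}\le\|a_{n'}\|_1^{1/2}\|a_{n'}\|_2\le\big(2\,\omega_1(2^{-n_1})\big)^{1/2}n_02^{n_0}.
\]
This holds for every $n_1\ge n_0$, and $L$ depends only on $g$. The lower bound on $\omega_1$ follows by monotonicity.

Finally, $u\in L^1(0,T;W^{1+\varepsilon,1})$ with $0<\varepsilon<1$ would give $\omega_1(\delta)=O(\delta^\varepsilon)$, which contradicts the lower bound.
\end{proof}

\subsection{Consequences for the M-solution}\label{conseq}

We return to the original direction of time. In accordance with \eqref{rep}, we use the version $Z^x(s,t)=P_{s-t}\partial_xu(s,X(t))$ for all $t\le s$, including the diagonal.

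\begin{corollary}\label{cor}
Let (H2) and (H3) hold, let $g'$ be Lipschitz, and let $\Lambda$ be sufficiently large. Then the M-solution of \eqref{model} has the following properties.
\begin{itemize}
\item[(i)] There are $c,C>0$ such that, for all small $\tau>0$,
\[
e^{-C\sqrt{\log(1/\tau)}}\le\int_\T\E\int_\tau^T|Z^x(s,s)-Z^x(s,s-\tau)|^2ds\,dx\le e^{-c\sqrt{\log(1/\tau)}} .
\]
\item[(ii)] For a.e.\ $x$, the process $Z^x$ is not essentially bounded, and $Y^x\notin L^2(0,T;\mathbb D^{2,2})$. Here $\mathbb D^{2,2}$ is the second Malliavin--Sobolev space with respect to $W$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) The variable $Z^x(s,s-\tau)$ is the conditional expectation of $Z^x(s,s)$ given $\cF^W_{s-\tau}\vee\cF^B_{0,T}$. So the middle term equals $\E\int_\tau^T\mathcal Q_\tau(\partial_xu(s))\,ds$. By Lemma \ref{meyers}, it differs from $e(\tau)$ by $O(\tau^{1-2/p})$. The upper bound now follows from \eqref{e}. The lower bound follows from \eqref{eomega}, the inequality $\omega_1\le C\omega_2$, and Theorem \ref{lower}.

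(ii) For $t>0$, the variable $X(t)$ is independent of $u$ and has a positive density. A bound on $Z^x$ would therefore bound $P_h\partial_xu(s)$ for a.e.\ $h<s$. Letting $h\to0$ would bound $\partial_xu$, contrary to Theorem \ref{lower}.

By Hermite expansion, $u(t,X(t))\in\mathbb D^{2,2}$ implies $u(t)\in H^2(\T)$ a.s. The second Malliavin derivative then has squared norm $t^2\E|\partial_x^2u(t,X(t))|^2$. So $Y^x\in L^2(0,T;\mathbb D^{2,2})$ would give $u\in L^2(T/2,T;H^2)$ a.s. This contradicts Theorem \ref{lower} applied with horizon $T/2$.
\end{proof}

\begin{example}
Let $k=d=l=1$ and $0<\varepsilon^2<1/(T+2)$. The equation
\[
Y(t)=\Lambda\sin(x+W(T))+\varepsilon\int_t^T\cos Z(s,t)\dB(s)-\int_t^TZ(t,s)\,dW(s)
\]
has bounded analytic data and satisfies the hypotheses of \cite[Theorem 3.3]{SWX}. For large $\Lambda$, Theorems \ref{upper} and \ref{lower} and Corollary \ref{cor} all apply. Since $g$ is bounded, every solution of \eqref{spde} is square integrable and hence equals $u$. So \eqref{spde} has no solution whose space derivative is a.s.\ continuous on $[0,T]\times\T$.
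\end{example}

\begin{remark}\label{bdsde}
Let (H2) hold with $k=d=1$, and replace $g(Z(s,t))$ by $g(Z(t,s))$ in \eqref{model}. The equation becomes a BDSDE, with $Z(t,s)=\partial_xu(s,X(s))$ for $t<s$. Ordered terminal values give ordered solutions \cite[Theorem 3.1]{SGL}, and adding a constant to the terminal value adds it to $Y$. Hence $|\partial_xu|\le\Lambda|\phi'|_\infty$. Proposition \ref{pPP} with $\beta=0$, applied to $Y^{x+y}-Y^x$, gives $\E\|\partial_x^2u\|_2^2<\infty$. So neither conclusion of Theorem \ref{lower} can occur for the BDSDE.
\end{remark}

\begin{remark}
A condition on the size of the data cannot be dropped from Theorem \ref{lower}. Suppose that the periodic function $g$ equals $g_0+g_1\zeta$ on $[-1,1]$, and that $\Lambda|\phi'|_\infty\le1$. Then \eqref{fw} has the smooth solution $\Lambda P_{(1-|g_1|^2)t}\phi(x+g_1B(t))+g_0B(t)$.

We do not know whether, for $g=\varepsilon\cos$, small nonconstant data lose regularity with positive probability. We have also not determined the best constant in the exponent of \eqref{up}, nor extended \eqref{up} to the full generator of \eqref{main}.
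\end{remark}

\end{document}
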